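# MINIMAX EMPIRICAL BAYES REGRET FOR FISHER–VON MISES DATA AND THE EXCEPTIONAL ROLE OF CHORDAL LOSS

Claude

*Autonomous unpublished manuscript*

> We study empirical Bayes estimation of a direction on $S^d$ when the prior is arbitrary and the error is Fisher–von Mises with fixed, known concentration. Under chordal loss the minimax regret has exact order $n^{-1}(\log n)(\log n/\log\log n)^{d+2}$ for $d\ge2$, and $n^{-3/4}(\log n/\log\log n)^{9/4}$ on the circle. A rule of Healy and Kim attains these rates. We then show that, among nonconstant continuous losses which are nondecreasing in the angle, only chordal loss permits nearly parametric regret. The minimax regret is at least of order $n^{-3/4}$ unless the loss is affine in the cosine. For $d\ge2$ it is at least of order $n^{-1/2-\eta}$, for every $\eta>0$, unless the loss is a polynomial in the cosine. Under nondegeneracy conditions on the loss and the likelihood, the last bound extends to smooth models on every closed manifold, for a topological reason.

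*AMS subject classifications.* Primary 62C12; secondary 62H11, 62C20.

*Key words and phrases.* Directional data, margin condition, minimax regret, spherical harmonics.

## 1. Introduction.

The empirical Bayes method of Robbins (1956) uses $n$ past observations to imitate the Bayes rule of an unknown prior. Its success is measured by the regret, which is the excess of its risk over the Bayes risk. For normal means and squared error the regret is nearly parametric; see Jiang and Zhang (2009) and Polyanskiy and Wu (2021). For priors on a compact interval, Chen and Wu (2026) obtain the exact order $n^{-1}(\log n/\log\log n)^2$. Kang, Polyanskiy and Teh (2026) treat functions of the parameter, again under squared error.

Healy and Kim (1996) brought the method to directional data. They estimated the prior by a series of spherical harmonics and substituted the estimate into the Bayes rule for chordal loss. They gave a consistency argument for the resulting rule, but no rate for its regret. Later work concentrated on recovering the prior; see Healy, Hendriks and Kim (1998) and Kim and Koo (2002). For Fisher–von Mises errors this can be done only at logarithmic rates. The closest recent work is Jaffe, Santoro and Sen (2026), who consider Riemannian Gaussian errors on compact manifolds. Their rates are for a surrogate of the Bayes rule, whose risk is close to the Bayes risk when the noise is small. To our knowledge, the minimax regret against the Bayes rule itself has not been determined for Fisher–von Mises data under any loss.

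The sphere presents a difficulty that squared error on the line does not. The Bayes rule can be discontinuous, and near a tie between two actions a small error in the prior causes a large change of action. This is familiar from two-action problems and classification, where fast rates are obtained by assuming a *margin condition*, which says that near ties are rare; see Johns and Van Ryzin (1971), Mammen and Tsybakov (1999) and Audibert and Tsybakov (2007). An empirical Bayes analysis with an unrestricted prior cannot make that assumption.

We show that under chordal loss every prior satisfies a margin condition. This leads to the exact order of the minimax regret, which is nearly parametric when $d\ge2$. For every other continuous monotone loss we construct a smooth tangency between competing actions, which forces a polynomially slower rate. Thus the loss chosen by Healy and Kim is the only one in this class for which the nearly parametric Euclidean theory has a counterpart on the sphere.

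The paper is arranged as follows.

Section 2 collects the Fourier analysis that we need. Section 3 defines the estimator and states the results, including a lower bound for general closed manifolds. Section 4 applies them to the two-sphere, to particular losses and to rotation data. The proofs for chordal loss are in Section 5 and those for other losses are in Section 6. Three technical lemmas are proved in the Appendix.

## 2. Fourier analysis on the sphere.

We write $a\ll b$ for $a=O(b)$, and $a\asymp b$ when also $b\ll a$. Constants may depend on the dimension, the error law and the loss. In upper bounds they never depend on the prior. The facts in this section can be found in Szegő (1975) and Dai and Xu (2013).

Let $dx$ be the uniform probability measure on $S^d\subset\mathbf R^{d+1}$. Let $H_l$ be the space of real spherical harmonics of degree $l$. It has dimension $D_l\asymp(l+1)^{d-1}$ and an orthonormal basis $\{Y^l_q\}$. Let $P_l$ be the associated Gegenbauer polynomial, with $P_l(1)=1$. The addition formula and the Funk–Hecke formula are

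$$\sum_qY^l_q(x)Y^l_q(y)=D_lP_l(x\cdot y),\qquad \int\varphi(x\cdot\mu)Y(\mu)\,d\mu=\hat\varphi_lY(x)\quad(Y\in H_l),\tag{1}$$

where $\hat\varphi_l=\int\varphi(x\cdot\mu)P_l(x\cdot\mu)\,d\mu$. The polynomial $P_l$ has the parity of $l$, and for $l\ge1$,

$$(2l+d-1)tP_l(t)=(l+d-1)P_{l+1}(t)+lP_{l-1}(t),\qquad P_l'(1)=l(l+d-1)/d.\tag{2}$$

If $l\ge1$, $Y\in H_l$ and $u\in\mathbf R^{d+1}$, then $(u\cdot\mu)Y(\mu)$ lies in $H_{l-1}\oplus H_{l+1}$. Its component in $H_{l-1}$ is

$$\partial_uY/(2l+d-1),\tag{3}$$

where $Y$ is extended as a homogeneous harmonic polynomial.

When $d\ge2$ we also use three further facts. For $l\ge1$, $|P_l|<1$ on $(-1,1)$. As $l\to\infty$, $P_l\to0$ uniformly on compact subsets of $(-1,1)$. The complexification of $H_l$ is irreducible under $SO(d+1)$.

The Fisher–von Mises density is $f(x\cdot\mu)$, where $f(t)=c_\kappa e^{\kappa t}$ and $\kappa>0$. With $\nu=(d-1)/2$, its coefficients are ratios of modified Bessel functions,

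$$\hat f_l=\frac{I_{l+\nu}(\kappa)}{I_\nu(\kappa)}\asymp\frac{(\kappa/2)^l}{\Gamma(l+\nu+1)}.\tag{4}$$

In particular $\hat f_l>0$, $\hat f_l/\hat f_{l+1}\asymp l+1$ and $\log(1/\hat f_l)=l\log l+O(l)$. Define the vectors

$$v^l_q(x)=\frac1{\hat f_l}\int\mu f(x\cdot\mu)Y^l_q(\mu)\,d\mu .$$

The following lemma is proved in the Appendix.

LEMMA 2.1. *For the Fisher–von Mises density and all unit vectors $x,w$,*

$$\sum_q|v^l_q(x)|^2\ll(l+1)^{d+1}\quad(l\ge0),\qquad\sum_q\{w\cdot v^l_q(x)\}^2\gg(w\cdot x)^2\,l^{d+1}\quad(l\ge1).$$

## 3. Estimation.

Let $\mu$ have an unknown prior $\pi$, which may be any probability measure on $S^d$. Given $\mu$, let $X$ have density $f(x\cdot\mu)$. The marginal density is $m(x)=\int f(x\cdot\mu)\,\pi(d\mu)$. A rule $\mu^*(x)\in S^d$ may depend on an independent sample $X_1,\dots,X_n$ from $m$. For a loss $L(a\cdot\mu)$, put

$$Q_\pi(x,a)=\int L(a\cdot\mu)f(x\cdot\mu)\,\pi(d\mu),\qquad r_\pi(x,a)=Q_\pi(x,a)-\min_{a'}Q_\pi(x,a').$$

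The regret of $\mu^*$ is $E\int r_\pi(x,\mu^*(x))\,dx$, and the minimax regret is

$$R_n=\inf_{\mu^*}\sup_\pi E\int r_\pi(x,\mu^*(x))\,dx .$$

*Chordal loss* is $L(t)=1-t$, so that $L(a\cdot\mu)=\frac12|a-\mu|^2$. In this case, with

$$N(x)=\int\mu f(x\cdot\mu)\,\pi(d\mu),$$

the Bayes rule is $N/|N|$, and

$$r_\pi(x,a)=|N|-a\cdot N=\tfrac12|N|\,\bigl|a-N/|N|\bigr|^2 .\tag{5}$$

Ties occur where $N$ vanishes. Our first result says that $N$ is seldom small, whatever the prior. It applies to general unimodal errors.

LEMMA 3.1. *Let $f\in C^2[-1,1]$ be a positive error density with $f'>0$ on $[-1,1]$. Uniformly over all priors and all $t>0$,*

$$\operatorname{vol}\{x\in S^d:|N(x)|\le t\}\ll t^{\min(1,d/2)}.$$

*Consequently, if an estimator $\tilde N$ satisfies $\sup_xE|\tilde N(x)-N(x)|^2\le s^2\le1/4$, then the chordal regret of $\tilde N/|\tilde N|$ is $O(s^2\log(1/s))$ for $d\ge2$ and $O(s^{3/2})$ for $d=1$.*

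When $\tilde N=0$ the action may be chosen arbitrarily. The estimator of Healy and Kim (1996) is

$$\hat m^{n,l}_q=\frac1n\sum_{j=1}^nY^l_q(X_j),\qquad\pi^n=\sum_{l\le B}\sum_q\frac{\hat m^{n,l}_q}{\hat f_l}Y^l_q,\qquad N^n(x)=\int\mu f(x\cdot\mu)\pi^n(\mu)\,d\mu,\tag{6}$$

and their rule is $\mu_{\rm eb}=N^n/|N^n|$. We take

$$B=\lceil\log n/\log\log n\rceil .$$

THEOREM 3.2. *Fix $d\ge1$ and a known $\kappa>0$. For Fisher–von Mises errors and chordal loss,*

$$R_n\asymp\frac{B^{d+2}\log n}{n}\quad(d\ge2),\qquad R_n\asymp\Bigl(\frac{B^3}{n}\Bigr)^{3/4}\quad(d=1).$$

*The rule $\mu_{\rm eb}$ attains these rates uniformly over all priors.*

An affine decreasing $L$ differs from chordal loss only by a constant and a scale factor. The next theorem covers all the remaining continuous monotone losses.

THEOREM 3.3. *Fix $d\ge1$ and a known $\kappa>0$, and let the errors be Fisher–von Mises. Let $L$ be continuous, nonincreasing and nonconstant on $[-1,1]$.*

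(a) *If $L$ is not affine, then $R_n\gg n^{-3/4}$.*

(b) *If $d\ge2$ and $L$ is not a polynomial, then $R_n\gg n^{-1/2-\eta}$ for every $\eta>0$.*

(c) *If $L$ extends to an entire function of exponential type, then $R_n\le n^{-1/2+o(1)}$.*

*In particular, $R_n=n^{-1+o(1)}$ if and only if $d\ge2$ and $L$ is affine.*

The bound in (b) is not peculiar to spheres. Let $M$ be a compact connected smooth manifold without boundary, of dimension $d\ge1$, with a smooth positive probability density $d\mu$. Let $L(a,\mu)$ be a smooth loss and $f(x,\mu)$ a smooth positive likelihood on $M\times M$. Define $Q_\pi$, $r_\pi$ and $R_n$ as before, and put

$$Kh(a)=\int L(a,\mu)h(\mu)\,d\mu .$$

THEOREM 3.4. *Suppose that $K1$ is constant, and that $K(C^\infty(M))$ together with the constants spans a dense subspace of $C^\infty(M)$. Suppose also that, in a chart at some $e\in M$, the map*

$$G:M\to\mathbf R^d,\qquad G(a)=\int L(a,\mu)\,\nabla_x\log f(x,\mu)\big|_{x=e}\,d\mu,$$

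*has rank $d$ at some point. Then $R_n\gg n^{-1/2-\eta}$ for every $\eta>0$.*

The proof uses the fact that a smooth map from a closed $d$-manifold to $\mathbf R^d$ takes each regular value an even number of times. The same obstruction to injectivity is known in optimal transport as the failure of the twist condition; see Chiappori, McCann and Nesheim (2010).

## 4. Applications.

### 4.1. *Estimation of a direction on $S^2$.*

For the problem in Section 4 of Healy and Kim (1996), Theorem 3.2 gives

$$R_n\asymp\frac{(\log n)^5}{n(\log\log n)^4}.$$

This holds for every $\kappa>0$. Their requirement that $\kappa$ be large is not needed, since the standard formula (4) shows that no coefficient vanishes.

Our cutoff violates their consistency condition for the prior. Indeed $n^{-1}\hat f_B^{-2}=n^{1+o(1)}$, so the variance of $\pi^n$ tends to infinity. The rule is optimal nevertheless, because

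$$N^n=\sum_{l\le B}\sum_q\hat m^{n,l}_qv^l_q\tag{7}$$

involves only the ratios $\hat f_{l\pm1}/\hat f_l$.

### 4.2. *The choice of loss.*

Let $d\ge2$ and $L_\lambda(t)=\{1-e^{\lambda(t-1)}\}/\lambda$. As $\lambda\to0$ these losses converge to chordal loss with all their derivatives. Yet Theorem 3.3 gives $R_n=n^{-1/2+o(1)}$ for every fixed $\lambda>0$. Thus the exponent in (b) cannot be improved in general.

Part (b) also applies to geodesic distance and to its square, although we do not claim that it is sharp for them. For nonaffine polynomial losses, the theorem places $R_n$ between the orders $n^{-3/4}$ and $n^{-1/2+o(1)}$. We have not determined the exact exponent in that case.

### 4.3. *Other errors and rotation data.*

On $S^d$ take $L(t)=-e^t$ and any smooth positive error density with $f'>0$. All $\hat L_l$ are nonzero by (4), so the range of $K$ is dense. If $\mu_\perp$ is the projection of $\mu$ on $e^\perp$, the derivative of $G$ at $e$ is

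$$\int L'(e\cdot\mu)\frac{f'}{f}(e\cdot\mu)\,\mu_\perp\mu_\perp^t\,d\mu,$$

which is negative definite on $e^\perp$. Hence Theorem 3.4 applies to every such error law.

On $SO(3)$ take the matrix Fisher likelihood, proportional to $\exp\{\kappa\operatorname{tr}(x^t\mu)\}$, and the loss $-\exp\{\operatorname{tr}(a^t\mu)\}$. The exponential kernel is strictly positive definite and bi-invariant. Therefore $K$ multiplies the matrix entries of each irreducible representation by a nonzero scalar, and its range is dense. With $e$ the identity, $G(a)$ is a nonzero multiple of the skew-symmetric part of $a$. This map has rank three at $e$, so Theorem 3.4 applies again.

## 5. Proofs for chordal loss.

We first record a form of Le Cam's two-point bound, valid in all the settings above.

LEMMA 5.1. *If two priors, which may depend on $n$, have marginals with $\int(m_1-m_2)^2\,dx\ll1/n$, then*

$$R_n\gg\int\min_a\{r_{\pi_1}(x,a)+r_{\pi_2}(x,a)\}\,dx .$$

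PROOF. Since $f$ is bounded below, the Kullback–Leibler divergence $D$ between the two laws of the sample is bounded. The minimum of their densities has integral at least $e^{-D}/2$ [Tsybakov (2009), Lemma 2.6]. The sum of the two regrets is at least this integral times the displayed quantity. □

PROOF OF LEMMA 3.1. Let $c_0=\min f'>0$. Suppose that $|N(x_0)|\le t$ and $|N(x)|\le t$. By the mean value theorem,

$$c_0\int\{\mu\cdot(x-x_0)\}^2\,\pi(d\mu)\le\{N(x)-N(x_0)\}\cdot(x-x_0)\le4t .$$

Put $A=\int\mu\mu^tf'(x_0\cdot\mu)\,\pi(d\mu)$. Taylor's theorem gives

$$|N(x)-N(x_0)-A(x-x_0)|\le\tfrac12\max|f''|\int\{\mu\cdot(x-x_0)\}^2\,\pi(d\mu)\ll t .$$

Hence $|A(x-x_0)|\ll t$. The symmetric matrix $A$ has trace at least $c_0$, so it has a unit eigenvector $e$ with eigenvalue at least $c_0/(d+1)$. It follows that $|e\cdot(x-x_0)|\ll t$.

Keeping $x_0$ fixed, we see that $\{|N|\le t\}$ lies in a slab of width $O(t)$. The density of $z=e\cdot x$ is proportional to $(1-z^2)^{d/2-1}$. The slab therefore has measure $O(t)$ if $d\ge2$, and $O(t^{1/2})$ if $d=1$.

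For the second assertion, note that $\bigl|\tilde N/|\tilde N|-N/|N|\bigr|\le2|\tilde N-N|/|N|$. By (5), the expected regret at $x$ is at most $2\min(|N|,s^2/|N|)$. Put $\alpha=\min(1,d/2)$, and split the sphere into the set $\{|N|\le s\}$ and the sets $\{2^js<|N|\le2^{j+1}s\}$. Since $N$ is bounded, the regret is of order at most

$$s^{1+\alpha}\sum_{0\le j\le C\log(1/s)}2^{-j(1-\alpha)} .$$

This gives both bounds. □

PROOF OF THEOREM 3.2. Put $s^2=B^{d+2}/n$.

*Upper bound.* We have $E\hat m^{n,l}_q=\hat f_l\int Y^l_q\,d\pi$. Expanding $\mu f(x\cdot\mu)$ in harmonics gives

$$N(x)=\sum_{l\ge0}\hat f_l\sum_qv^l_q(x)\int Y^l_q\,d\pi .$$

By (1), (4), (7) and Lemma 2.1, the bias of $N^n(x)$ is of order at most

$$\sum_{l>B}\hat f_l(l+1)^d=n^{-1+o(1)} .$$

Since $m\le\max f$ and the harmonics are orthonormal, the variance is at most

$$\frac{\max f}{n}\sum_{l\le B}\sum_q|v^l_q(x)|^2\ll s^2 .$$

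The upper bounds now follow from Lemma 3.1.

*A family of priors.* Let $\beta=n^{-1/4}$ and $B'=\lfloor B/6\rfloor$. Given a prior $\pi_0\ge\beta\,d\mu$, define

$$\pi_\theta=\pi_0+\sum_{1\le l\le B'}\sum_q\frac{\theta^l_q}{\hat f_l}Y^l_q\,d\mu,\qquad|\theta^l_q|\le n^{-1/2}.$$

By (4), the added density is bounded by $n^{-1/2+1/6+o(1)}$, which is less than $\beta$ for large $n$. Thus each $\pi_\theta$ is a prior. With sums over the same range,

$$m_\theta=m_0+\sum\theta^l_qY^l_q,\qquad N_\theta=N_0+\sum\theta^l_qv^l_q,\qquad\sup_x|N_\theta-N_0|\le n^{-1/2+o(1)}.\tag{8}$$

*Lower bound for $d\ge2$.* Fix $e\in S^d$ and take

$$\pi_0=\tfrac12(1-\beta)(\delta_e+\delta_{-e})+\beta\,d\mu .$$

With $z=e\cdot x$,

$$N_0(x)=(1-\beta)c_\kappa\sinh(\kappa z)\,e+\beta\hat f_1x .$$

Fix $x$ with $\beta\le z\le1/2$. Then $|N_0|\asymp z$, and the sine of the angle between $x$ and $N_0$ is bounded below. So there is a unit vector $w\perp N_0$ with $|w\cdot x|\gg1$. Let $\gamma$ have coordinates $w\cdot v^l_q(x)$ for $1\le l\le B'$. Then $w\cdot N_\theta=\gamma\cdot\theta$, and Lemma 2.1 gives $|\gamma|^2\gg B^{d+2}$.

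Let the variables $\sqrt n\,\theta^l_q$ be independent, with a fixed smooth density on $[-1,1]$ that vanishes at the endpoints and has finite Fisher information. This distribution does not depend on $x$. Let $S$ be the gradient in $\theta$ of the logarithm of the joint density of $\theta$ and the sample. Since $m_\theta\ge\min f$, orthonormality gives $E(\gamma\cdot S)^2\ll n|\gamma|^2$.

For any bounded statistic $T$, integration by parts gives $E\{(T-\gamma\cdot\theta)\,\gamma\cdot S\}=|\gamma|^2$. The Cauchy–Schwarz inequality then yields the van Trees bound [see Gill and Levit (1995)]

$$E(T-\gamma\cdot\theta)^2\gg|\gamma|^2/n\gg s^2.\tag{9}$$

Apply this to $T=|N_0|\,w\cdot\mu^*(x)$. By (8), $|N_\theta|\asymp z$ and

$$\Bigl|\,|N_0|\frac{w\cdot N_\theta}{|N_\theta|}-\gamma\cdot\theta\Bigr|=|\gamma\cdot\theta|\,\frac{\bigl||N_0|-|N_\theta|\bigr|}{|N_\theta|}\le n^{-3/4+o(1)}=o(s).$$

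Hence (9) implies $z^2E\bigl|\mu^*-N_\theta/|N_\theta|\bigr|^2\gg s^2$. By (5), the average regret at $x$ is at least a constant times $s^2/z$. Integrating over $\beta\le z\le1/2$ gives $R_n\gg s^2\log n$.

*Lower bound for $d=1$.* Take $\pi_0=p\delta_e+p'\delta_{-e}+\beta\,d\mu$, where

$$p+p'=1-\beta,\qquad pf(1)-p'f(-1)+\beta\hat f_1=0 .$$

Both $p$ and $p'$ are positive for large $n$. Now $N_0(x)=\{pf(z)-p'f(-z)\}e+\beta\hat f_1x$ vanishes at $e$, and

$$|N_0(x)|\ll|x-e|^2+\beta|x-e| .$$

Let $\gamma$ have coordinates $e\cdot v^l_q(e)$ for $1\le l\le B'$, and take $\theta=\pm n^{-1/2}\gamma/|\gamma|$. Then $N_\theta=N_0\pm U$. By Lemma 2.1, $\sup|U|\ll s$ and $|U(e)|\ge n^{-1/2}|\gamma|\ge c_1s$ for some $c_1>0$.

The function $U$ is a trigonometric polynomial of degree at most $B'+1$, so Bernstein's inequality gives $|U(x)-U(e)|\ll Bs|x-e|$. Also $\beta\le\sqrt s$. For a small constant $c_2$ and large $n$, we therefore have $|U|\ge c_1s/2$ and $|N_0|\le c_1s/4$ whenever $|x-e|\le c_2\sqrt s$. On this arc, the two regrets of any action $a$ sum to

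$$|N_0+U|+|N_0-U|-2a\cdot N_0\ge2|U|-2|N_0|\ge c_1s/2 .$$

The two marginals have squared $L^2$ distance $4/n$. Lemma 5.1 gives $R_n\gg s^{3/2}$. □

## 6. Proofs for other losses.

We first convert near ties into a lower bound. We then construct priors with many near ties by perturbing a uniform posterior. On the sphere, $L(a,\mu)$ and $f(x,\mu)$ stand for $L(a\cdot\mu)$ and $f(x\cdot\mu)$.

Add a constant to $L$ so that $K1=0$. On the sphere, $\hat L_1$ is the covariance of $a\cdot\mu$ and $L(a\cdot\mu)$ under $d\mu$, so it is negative. We rescale $L$ so that $\hat L_1=-1$.

If $a_1\ne a_2$, then $L(a_1,\cdot)-L(a_2,\cdot)$ has mean zero. It is not identically zero, because the range of $K$ separates points in both Theorem 3.3 and Theorem 3.4. Hence it takes both signs.

LEMMA 6.1. *Let $\pi$ be a fixed prior such that $Q_\pi(x_0,\cdot)$ has exactly two minimizers $a_1,a_2$. Let $U_1,U_2$ be disjoint closed neighborhoods of them, and put*

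$$\Delta(x)=\min_{U_1}Q_\pi(x,\cdot)-\min_{U_2}Q_\pi(x,\cdot).$$

*Suppose there is $\alpha>0$ such that, for every neighborhood $O$ of $x_0$,*

$$\operatorname{vol}\{x\in O:|\Delta(x)|\le t\}\gg t^\alpha\qquad(t\to0).$$

*Then $R_n\gg n^{-(1+\alpha)/2}$.*

PROOF. Shrinking the $U_i$ does not change $\Delta$ near $x_0$. Choose $\mu_i$ with $L(a_i,\mu_i)<L(a_{3-i},\mu_i)$. By continuity we can choose $U_1,U_2,O$ and $c>0$ so that, for $x\in O$,

$$f(x,\mu_i)\{L(a',\mu_i)-L(a,\mu_i)\}\ge c\quad(a\in U_i,\ a'\in U_{3-i}),$$

and $r_\pi(x,a)\ge c$ for $a\notin U_1\cup U_2$.

Let $t=n^{-1/2}$ and $\pi_i=(1-t)\pi+t\delta_{\mu_i}$. Suppose that $n$ is large, $x\in O$ and $|\Delta(x)|\le ct/2$. Then every $a\notin U_i$ has $r_{\pi_i}(x,a)\ge ct/2$. For $a\in U_{3-i}$ this follows by comparing $a$ with a minimizer of $Q_\pi(x,\cdot)$ over $U_i$. For the remaining $a$ it follows from $r_\pi\ge c$.

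Every action lies outside one of the $U_i$, and the two marginals differ by $O(t)$. Lemma 5.1 gives $R_n\gg t^{1+\alpha}$. □

LEMMA 6.2. *Let $F(\varepsilon,\theta,u,a)$ be smooth, with $a$ in a closed manifold and $\theta,u$ finite dimensional. Suppose that $F(0,\theta_0,u_0,\cdot)$ has exactly two global minimizers, both with positive definite Hessian. For nearby $(\varepsilon,\theta,u)$ they continue as smooth local minimizers $a_1,a_2$, and there are no other global minimizers. The gap $\Delta=F(a_1)-F(a_2)$ is smooth, and*

$$\partial\Delta=(\partial F)(a_1)-(\partial F)(a_2)\tag{10}$$

*for any first derivative $\partial$ in the parameters.*

*Let $\mathcal D\Delta$ be a finite list of derivatives of $\Delta$ in $u$ at $u_0$, including its value. Suppose that $\mathcal D\Delta=0$ at $(\varepsilon,\theta)=(0,\theta_0)$ and that its derivative in $\theta$ is onto there. Then for each small $\varepsilon>0$ there is $\theta$ near $\theta_0$ with $\mathcal D\Delta=0$.*

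PROOF. The branches come from the implicit function theorem, and compactness excludes other global minimizers. Formula (10) holds because $\nabla_aF$ vanishes on the branches. The last assertion is a second application of the implicit function theorem. □

We now describe the functions $F$ used on the sphere. Fix $e\in S^d$, and write $z=e\cdot a$. For small $y\in e^\perp$ put

$$\tau(y)=\kappa-\sqrt{\kappa^2-|y|^2},\qquad x(y)=\frac{y+\{\kappa-\tau(y)\}e}{\kappa}\in S^d .$$

Given a finite positive measure $\rho$, let $\pi$ be proportional to $e^{-\kappa e\cdot\mu}\rho(d\mu)$. Up to a positive factor that is free of $u$ and $a$, $Q_\pi(x(\varepsilon u),a)$ equals

$$F=\frac1\varepsilon\int L(a\cdot\mu)\exp\{\varepsilon u\cdot\mu-\tau(\varepsilon u)\,e\cdot\mu\}\,\rho(d\mu).\tag{11}$$

Let $W$ consist of the finite sums of harmonics whose degrees satisfy $\hat L_l\ne0$. Each $g\in W$ equals $Kh$ for a polynomial $h$. Take $\rho=(1+\varepsilon h)\,d\mu$, which is positive for small $\varepsilon$.

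The integral in (11) is then smooth in all its variables, because convolution with a continuous $L$ commutes with rotations. It vanishes at $\varepsilon=0$, since $K1=0$. So $F$ extends smoothly to $\varepsilon=0$, where

$$F=g(a)-u\cdot a .\tag{12}$$

Let $\sigma$ be the reflection in $e^\perp$. If $g\circ\sigma=g$, every minimizer of (12) off the equator is tied with its mirror image, for all $u\in e^\perp$. We shall preserve these ties to high order when $\varepsilon>0$.

PROOF OF THEOREM 3.3(b). Infinitely many $\hat L_l$ are nonzero. Choose $e'\in S^d$ with $e\cdot e'=1/\sqrt2$, and put

$$g_0(a)=-P_l(a\cdot e')-P_l(a\cdot\sigma e').$$

As $l\to\infty$, $g_0(e')\to-1$, while $g_0\to0$ uniformly on the equator. Fix a large $l$ with $\hat L_l\ne0$. For small $u\in e^\perp$, the minimizers of $g_0(a)-u\cdot a$ are then off the equator.

Parametrize the upper hemisphere by its projection $w$ on $e^\perp$, and write $g_0=\phi(w)$. By Sard's theorem, for almost every $u$ all critical points of $\phi(w)-u\cdot w$ in $|w|<1$ are nondegenerate. The minimum value is concave in $u$, hence differentiable almost everywhere, and the minimizer is unique at points of differentiability. Choose a small $u_0\ne\nabla\phi(0)$ with both properties.

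At $u_0$ there are exactly two minimizers on the sphere, $a_1$ and $\sigma a_1$. Both are nondegenerate, and $0<|e\cdot a_1|<1$. By symmetry the gap vanishes identically near $u_0$. The map $u\mapsto a_1(u)$ is a local diffeomorphism, since in the coordinate $w$ it is the inverse of $\nabla\phi$.

Fix an integer $k$. By Lemma A.1, there are $g_1,\dots,g_p\in W$ with $g_j\circ\sigma=-g_j$ whose Taylor polynomials of order $k$ at $a_1$ span all such polynomials. Use $g=g_0+\sum\theta_jg_j$ in (11). At $\varepsilon=0$ and $\theta=0$, formula (10) gives

$$\partial_{\theta_j}\Delta=2g_j(a_1(u)).$$

Hence Lemma 6.2 applies with $\mathcal D$ the list of all derivatives of order at most $k$.

Fix a small $\varepsilon>0$ and the corresponding $\theta$. We obtain a prior with exactly two Bayes actions at $x_0=x(\varepsilon u_0)$, for which $|\Delta(x)|\ll|x-x_0|^{k+1}$. Lemma 6.1 applies with $\alpha=d/(k+1)$. Since $k$ is arbitrary, (b) follows. □

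PROOF OF THEOREM 3.3(a). In each of the following cases we verify Lemma 6.1 with $\alpha=1/2$.

*Case* 1: $d=1$. Choose $k\ge2$ with $\hat L_k\ne0$. In terms of the angle $\psi$, let

$$g(\psi)=-\cos k\psi-\xi\cos(\psi-\psi_k/2),$$

where $\psi_k$ is one $k$th of a full turn. For small $\xi>0$, $g$ has exactly two global minimizers $a_1,a_2$, near $0$ and $\psi_k$. They are nondegenerate and are exchanged by a symmetry of $g$.

Write $g=Kh$ and fix a positive measure $\rho=(1+\varepsilon h)\,d\mu$ with $\varepsilon>0$. Choose $x_0$ so that the vector

$$V=\int\{L(a_1\cdot\mu)-L(a_2\cdot\mu)\}\,\mu\,\rho(d\mu)$$

is a multiple of $x_0$. For $\pi\propto e^{-\kappa x_0\cdot\mu}\rho$, the function $Q_\pi(x_0,\cdot)$ is a positive multiple of $g$. By (10), the derivative of $\Delta$ at $x_0$ is proportional to the tangential component of $V$, which is zero. Hence $|\Delta(x)|\ll|x-x_0|^2$, and $\alpha=1/2$.

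Now let $d\ge2$. By (b), we may assume that $L$ is a polynomial of degree $J\ge2$. We shall use measures $\rho$ that are invariant under all orthogonal maps fixing $e$. The gap then depends on $u$ only through $r=|u|$. It suffices to obtain, for some $\varepsilon>0$ and $r_0>0$,

$$\Delta=\partial_r\Delta=0\quad\text{at }r=r_0.\tag{13}$$

Indeed, $|\Delta|\le t$ then holds on a band of latitudes whose width is of order $\sqrt t$.

*Case* 2: $\hat L_k\ne0$ *for some even $k\ge2$.* Let $g_0=-P_k(z)$. Its only minimizers are $\pm e$, and they are nondegenerate because $P_k'(1)>0$. For small $u$, the function $g_0-u\cdot a$ therefore has exactly two minimizers $a_1(u)$ and $\sigma a_1(u)$. They are nondegenerate, and the gap vanishes identically. Moreover,

$$u\cdot a_1(u)=\frac{r^2}{P_k'(1)}+O(r^3),\qquad z(r):=e\cdot a_1(u)=1-\frac{r^2}{2P_k'(1)^2}+O(r^3).$$

We introduce two parameters. The first adds $\theta_1z$ to $g_0$, so that $\partial_{\theta_1}\Delta=2z(r)$ at $\varepsilon=0$ and $\theta=0$.

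If $J$ is odd, the second adds $\theta_2P_J(z)$ to $g_0$. Then $\partial_{\theta_2}\Delta=2P_J(z(r))$.

If $J$ is even, take instead

$$\rho=\{1+\theta_2P_{J+1}(e\cdot\mu)+\varepsilon h\}\,d\mu .$$

Since $\hat L_{J+1}=0$, the function $F$ still extends smoothly to $\varepsilon=0$. Since $\hat L_{J+2}=0$, formula (3) shows that (12) gains the term $\theta_2(u\cdot a)\Phi(z)$, where

$$\Phi(z)=\frac{\hat L_J}{2J+d+1}\{(J+1)P_{J+1}(z)-zP_{J+1}'(z)\}.$$

The polynomial $\Phi$ is odd, and $\Phi(1)\ne0$ by (2). Here $\partial_{\theta_2}\Delta=2(u\cdot a_1(u))\Phi(z(r))$.

In both situations $\partial_{\theta_2}\Delta/\partial_{\theta_1}\Delta$ has the form $c+c'r^2+O(r^3)$ with $c'\ne0$. For odd $J$ this uses $P_J'(1)>1$. So the derivative of this ratio is nonzero at some small $r_0>0$. At such a point the map $\theta\mapsto(\Delta,\partial_r\Delta)$ has nonsingular derivative, and Lemma 6.2 gives (13).

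*Case* 3: $\hat L_k=0$ *for all even $k$.* Now $L$ is odd and strictly decreasing, and $J\ge3$. Lemma A.2 provides $r_0>0$ and $g_0(z)\in W$ such that, for $|u_0|=r_0$, the function $g_0(z)-u_0\cdot a$ has exactly two minimizers. They are nondegenerate and have the form

$$a_i=z_ie+s_iu_0/r_0,\qquad z_1>z_2,\quad s_1>s_2>0 .$$

For $\omega>0$, take

$$\rho=(1+\varepsilon h)\,d\mu+\frac\omega\varepsilon(\delta_e+\delta_{-e}),\qquad Kh=g_0(z)+\theta_1z+\frac{\omega r_0^2}{\kappa}L(z).$$

The function on the right belongs to $W$. Because $L$ is odd, the two atoms contribute

$$-2\omega\varepsilon^{-2}\sinh\{\tau(\varepsilon u)\}L(z)$$

to (11). This extends smoothly to $\varepsilon=0$, where

$$F=g_0(z)+\theta_1z-u\cdot a-\frac\omega\kappa(r^2-r_0^2)L(z).$$

At $\varepsilon=0$, $\theta_1=0$ and $r=r_0$, we have $\Delta=0$ for every $\omega$. By (10),

$$\partial_r\Delta=-(s_1-s_2)+\frac{2\omega r_0}{\kappa}\{L(z_2)-L(z_1)\}.$$

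This vanishes at some $\omega_0>0$. At that point $\partial_{\theta_1}\Delta=z_1-z_2\ne0$, $\partial_\omega\Delta=0$ and $\partial_\omega\partial_r\Delta\ne0$. Lemma 6.2, with parameters $(\theta_1,\omega)$ near $(0,\omega_0)$, gives (13). □

PROOF OF THEOREM 3.3(c). Choose $A$ with $|L^{(j)}(0)|\le A^{j+1}$ for all $j$. The homogeneous part of degree $j$ of $\mu\mapsto L(a\cdot\mu)f(x\cdot\mu)$ is bounded on the sphere by $c_\kappa A(A+\kappa)^j/j!$. Polynomials of degree less than $l$ are orthogonal to $H_l$. Hence the projection of this function on $H_l$ has $L^2$ norm at most $C^{l+1}/l!$, uniformly in $a$ and $x$.

With $\pi^n$ as in (6), formulas (1) and (4) give

$$E\sup_{x,a}|Q_{\pi^n}-Q_\pi|\le\sum_{l\le B}\frac{C^{l+1}}{l!\,\hat f_l}\sqrt{\frac{D_l}n}+\sum_{l>B}\frac{C^{l+1}}{l!}\sqrt{D_l}\le\frac{e^{O(B)}}{\sqrt n}+n^{-1+o(1)}.$$

A measurable minimizer of $Q_{\pi^n}(x,\cdot)$ has regret at most twice this quantity, which is $n^{-1/2+o(1)}$. The final assertion of the theorem follows from (a) and Theorem 3.2. □

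PROOF OF THEOREM 3.4. The normalization $K1=0$ changes $Kh$ and $G$ only by constants, so it preserves the hypotheses. Take $\pi\propto(1+\varepsilon h)\,d\mu/f(e,\mu)$, and put $x=\varepsilon u$ in a chart centered at $e$. As in (11), $Q_\pi$ is a positive multiple of a smooth function $F$ whose value at $\varepsilon=0$ is

$$Kh(a)+u\cdot G(a).$$

The image of $G$ contains an open set, so by Sard's theorem it contains a regular value $p$. The number of preimages of a regular value is constant modulo 2 [Milnor (1965), Section 4]. It is zero outside the compact image of $G$. Thus $p$ has at least two preimages $a_1,a_2$, and $G$ is a coordinate system near each.

Choose a smooth $g_0$ that equals $\frac12|G-p|^2$ near $a_1$ and $a_2$ and is positive away from these two points. For small $u$, the function $g_0+u\cdot G$ has exactly two minimizers. Both are nondegenerate and satisfy $G=p-u$, and the gap vanishes identically.

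Fix $k$. Let $g_1,g_2,\dots$ be smooth functions that vanish near $a_2$ and, near $a_1$, run through the monomials in $G-p$ of degree at most $k$. For $g_0+\sum\theta_jg_j+u\cdot G$, formula (10) shows that $\partial_{\theta_j}\Delta$ runs through the corresponding monomials in $-u$. So the map from $\theta$ to the derivatives of $\Delta$ of order at most $k$ at $u=0$ has a nondegenerate zero at $\theta=0$.

By the density assumption, we can approximate $g_0,g_1,\dots$ in $C^\infty(M)$ by functions $Kh_0,Kh_1,\dots$ plus constants. The constants do not affect the gap. For sufficiently close approximations, the map just described changes little in $C^1$, so it still has a nondegenerate zero $\theta_0$ near $0$.

Apply Lemma 6.2 with $h=h_0+\sum\theta_jh_j$ and $u_0=0$. This gives a prior with exactly two Bayes actions at $e$ and $|\Delta(x)|\ll|x|^{k+1}$. Lemma 6.1, with $\alpha=d/(k+1)$ and $k$ arbitrary, completes the proof. □

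## APPENDIX

PROOF OF LEMMA 2.1. The matrix $M_l(x)=\sum_qv^l_q(x)v^l_q(x)^t$ does not depend on the choice of basis. Therefore $M_l(Rx)=RM_l(x)R^t$ for every orthogonal $R$. In particular its trace is constant, and $x$ is an eigenvector of $M_l(x)$.

For $l=0$ the vector $v^0$ is $\pm\hat f_1x$. For $l\ge1$, each coordinate of $\mu Y^l_q(\mu)$ lies in $H_{l-1}\oplus H_{l+1}$. By (1) and (4),

$$\int|v^l_q|^2\,dx\le\max(\hat f_{l-1},\hat f_{l+1})^2/\hat f_l^2\ll l^2 .$$

Summing over $q$ bounds the trace and proves the first assertion.

Applying (1) to $tf(t)$ and using (2), we get

$$x\cdot v^l_q(x)=\frac{(l+d-1)\hat f_{l+1}+l\hat f_{l-1}}{(2l+d-1)\hat f_l}\,Y^l_q(x).$$

The factor in front is of order $l$, so $x^tM_l(x)x\gg l^2D_l$. Since $M_l(x)$ is positive semidefinite with eigenvector $x$, we have $w^tM_l(x)w\ge(w\cdot x)^2\,x^tM_l(x)x$. □

LEMMA A.1. *Let $d\ge2$, let $\Lambda$ be an infinite set of degrees, and let $a_1\in S^d$ satisfy $0<|e\cdot a_1|<1$. In local coordinates at $a_1$, every polynomial of degree at most $k$ is the Taylor polynomial of order $k$ of some $g\in\bigoplus_{l\in\Lambda}H_l$ with $g\circ\sigma=-g$.*

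PROOF. Let $T$ be a linear combination of derivatives of order at most $k$ at $a_1$ which annihilates all such $g$. We must show that $T=0$.

If $\zeta\in\mathbf C^{d+1}$ and $\zeta\cdot\zeta=0$, then $(\zeta\cdot a)^l$ is a complex harmonic of degree $l$. Hence

$$T\{(\zeta\cdot a)^l\}=T\{(\zeta\cdot\sigma a)^l\}\qquad(l\in\Lambda).\tag{14}$$

Suppose that $|\zeta\cdot a_1|>|\zeta\cdot\sigma a_1|$. For all $l\ge0$, the left side of (14) equals $p(l)(\zeta\cdot a_1)^l$, where $p$ is a polynomial of degree at most $k$. The right side is $O(l^k\vartheta^l|\zeta\cdot a_1|^l)$ for some $\vartheta<1$. Thus $p(l)\to0$ along $\Lambda$, which forces $p=0$. So $T$ annihilates $(\zeta\cdot a)^l$ for every $l\ge0$.

Since $d\ge2$, there is a unit vector $w$ orthogonal to both $a_1$ and $\sigma a_1$. The vector $\zeta_0=a_1+iw$ satisfies $\zeta_0\cdot\zeta_0=0$ and $|\zeta_0\cdot a_1|=1>|\zeta_0\cdot\sigma a_1|$. The same conditions on $\zeta$ hold for $R\zeta_0$ when $R$ is a rotation near the identity.

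The function $R\mapsto T\{(R\zeta_0\cdot a)^l\}$ is real analytic on the connected group $SO(d+1)$, so it vanishes identically. By irreducibility, $T$ annihilates $H_l$ for every $l$. It therefore annihilates all polynomials, and $T=0$. □

LEMMA A.2. *Let $d\ge2$ and let $J\ge3$ be odd. There are $r_0>0$ and $g_0\in\operatorname{span}\{z,P_J(z)\}$ with the following property. For $u_0\in e^\perp$ with $|u_0|=r_0$, the function $g_0(e\cdot a)-u_0\cdot a$ has exactly two minimizers on $S^d$. They are nondegenerate and equal $z_ie+s_iu_0/r_0$, with $z_1>z_2$ and $s_1>s_2>0$.*

PROOF. Take $g_0=P_J(z)+tz$ and $|u_0|=r>0$. The minimizers on the sphere are the points $ze+su_0/r$, where $s=\sqrt{1-z^2}$ and $z$ minimizes

$$\phi_{t,r}(z)=P_J(z)+tz-r\sqrt{1-z^2}$$

on $[-1,1]$. Such a $z$ is interior, because the last term has infinite slope at the endpoints. The Hessian on the sphere is positive in the directions orthogonal to $e$ and $u_0$. So the minimizer is nondegenerate exactly when $\phi_{t,r}''(z)>0$. We have

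$$\phi_{t,r}''(z)=(1-z^2)^{-3/2}\{r-\Psi(z)\},\qquad\Psi(z)=-(1-z^2)^{3/2}P_J''(z).$$

The function $\Psi$ is odd and nonzero, so $\max\Psi>0$. If $0<r<\max\Psi$, then $\phi_{0,r}$ is not convex. Its convex envelope then has a supporting line that touches its graph at two or more points. Thus for some $t$ there are at least two minimizers.

At a degenerate minimizer both $\phi''$ and $\phi'''$ vanish, so $r$ is a critical value of $\Psi$. There are finitely many such values, and we discard them.

Consider a remaining pair $(t,r)$ with three or more minimizers. For nearby parameters, all minimizers lie on finitely many smooth branches, whose values $V_i(t,r)$ have gradients $(z_i,-s_i)$. No three points of a circle are collinear. By the inverse function theorem, each system $V_i=V_j=V_k$ therefore has only the given solution nearby. So pairs with three or more minimizers are isolated, and there are only countably many. We may thus choose $r_0$ and $t$ for which there are exactly two minimizers $z_1>z_2$, both nondegenerate.

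If $s_1=s_2$, then $z_2=-z_1\ne0$. This is impossible, because $g_0'$ is even and both points satisfy $g_0'(z)+r_0z/s=0$. Finally, if $s_1<s_2$, replace $g_0(z)$ by $g_0(-z)$. □

## REFERENCES

AUDIBERT, J.-Y. and TSYBAKOV, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* **35** 608–633.

CHEN, J. and WU, Y. (2026). Sharp regret–Hellinger bounds and optimal rates for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

CHIAPPORI, P.-A., MCCANN, R. J. and NESHEIM, L. P. (2010). Hedonic price equilibria, stable matching, and optimal transport: equivalence, topology, and uniqueness. *Econom. Theory* **42** 317–354.

DAI, F. and XU, Y. (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls*. Springer, New York.

GILL, R. D. and LEVIT, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* **1** 59–79.

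HEALY, D. M., JR., HENDRIKS, H. and KIM, P. T. (1998). Spherical deconvolution. *J. Multivariate Anal.* **67** 1–22.

HEALY, D. M., JR. and KIM, P. T. (1996). An empirical Bayes approach to directional data and efficient computation on the sphere. *Ann. Statist.* **24** 232–254.

JAFFE, A. Q., SANTORO, L. V. and SEN, B. (2026). Nonparametric Riemannian empirical Bayes, and denoising measurements on manifolds. arXiv:2606.11183.

JIANG, W. and ZHANG, C.-H. (2009). General maximum likelihood empirical Bayes estimation of normal means. *Ann. Statist.* **37** 1647–1684.

JOHNS, M. V., JR. and VAN RYZIN, J. (1971). Convergence rates for empirical Bayes two-action problems I. Discrete case. *Ann. Math. Statist.* **42** 1521–1539.

KANG, B., POLYANSKIY, Y. and TEH, A. (2026). Function estimation in the empirical Bayes setting. arXiv:2601.18689.

KIM, P. T. and KOO, J.-Y. (2002). Optimal spherical deconvolution. *J. Multivariate Anal.* **80** 21–42.

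MAMMEN, E. and TSYBAKOV, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.* **27** 1808–1829.

MILNOR, J. W. (1965). *Topology from the Differentiable Viewpoint*. Univ. Press of Virginia, Charlottesville.

POLYANSKIY, Y. and WU, Y. (2021). Sharp regret bounds for empirical Bayes and compound decision problems. arXiv:2109.03943.

ROBBINS, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp. Math. Statist. Probab.* **1** 157–163. Univ. California Press, Berkeley.

SZEGŐ, G. (1975). *Orthogonal Polynomials*, 4th ed. Amer. Math. Soc., Providence, RI.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer, New York.
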